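# Exact minimum rate to stabilize a linear system driven by discrete or singular noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data rate theorem states that stabilizing $X_{n+1}=AX_n+Z_n-U_n$ takes $\log|\det A|$ bits per step when all eigenvalues of $A$ lie outside the unit circle. Its stochastic converses assume a density, and without one the statement can fail. We find the threshold for a known initial state and i.i.d. noise of an arbitrary law with a finite moment of some positive order $\alpha$. For boundedness in probability on average, it is the mutual information $I(Z_1;W)$, where $W=\sum_{i\ge1}A^{-i}Z_i$. Below this rate the state diverges almost surely.

For a scalar gain $a>1$ we also find the threshold for $\beta$-moment stability, $\beta<\alpha$. It is $\log a$ whenever the noise is not purely atomic. For atomic noise whose weights decay faster than every power, it is $\log a$ times the order-$\beta$ quantization dimension of $W$. For finite noise alphabets we give an explicit formula, which depends on $\beta$ and on the arithmetic of $a$. The moment results for atomic noise use the dimension formula for self-similar measures, which for transcendental $a$ we take from a 2026 preprint.

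**Index terms:** Linear stochastic control, data rate theorem, source coding, Bernoulli convolutions.

## I. Introduction

We ask how many bits per step are needed to stabilize the system
$$X_{n+1}=AX_n+Z_n-U_n,\qquad X_n\in\mathbb R^d, \tag{1}$$
when no random variable in it is assumed to have a density. Unless stated otherwise, every eigenvalue of $A$ has modulus greater than one, $X_1=0$, and the $Z_n$ are i.i.d. with law $\nu$ and $\mathbb E|Z_1|^\alpha<\infty$ for some $\alpha>0$. In the scalar case we take $A=a>1$. Logarithms are binary.

A *link of rate $R$* is a sequence of alphabet sizes $M_1,M_2,\ldots$ such that
$$\Big|\sum_{i=m+1}^n\log M_i-(n-m)R\Big|\le1\qquad\text{for all }0\le m<n.$$
At time $n$ the quantizer sees $X_1,\ldots,X_n$ and sends one of $M_n$ symbols. The controller chooses $U_n$ as a function of the symbols received so far. An $M$-bin quantizer is the case $M_n\equiv M$, $R=\log M$.

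The state is *bounded in probability on average* if
$$\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb P[|X_n|>K]=0. \tag{2}$$
It is *$\beta$-moment stable* if $\limsup_n\mathbb E|X_n|^\beta<\infty$. Let $R^\star_\beta$ be the infimum of the rates at which $\beta$-moment stability is achievable, and let $M_\beta^\star$ be the least number of bins that achieves it. Then $M_\beta^\star=\lfloor2^{R_\beta^\star}\rfloor+1$ whenever $2^{R^\star_\beta}$ is not an integer (see Section II-A).

The thresholds are determined by the discounted noise
$$W\triangleq\sum_{i=1}^\infty A^{-i}Z_i,\qquad \mathsf I\triangleq I(Z_1;W).$$

**Theorem 1 (arbitrary noise).** *We have $\mathsf I\le\log|\det A|$, and the following hold over any link of rate $R$.*

*(a) If $R>\mathsf I$, a deterministic quantizer-controller achieves (2). If quantizer and controller share randomness independent of the noise, they can make the laws of the $X_n$ tight.*

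*(b) If $R<\mathsf I$, then $|X_n|\to\infty$ almost surely under every strategy, with or without shared randomness.*

**Theorem 2 (noise with a continuous part).** *Suppose that for every $A$-invariant subspace $\mathcal V\ne\mathbb R^d$, the law of $Z_1$ modulo $\mathcal V$ is not purely atomic. Then $\mathsf I=\log|\det A|$.*

To describe moment stability we need the (upper) quantization dimension [11] of a real random variable $V$:
$$e_N(V)\triangleq\inf_{|\mathcal Q|\le N}\big(\mathbb E\,\mathrm{dist}(V,\mathcal Q)^\beta\big)^{1/\beta},\qquad D_\beta(V)\triangleq\inf\Big\{D>0:\sup_NN^{1/D}e_N(V)<\infty\Big\}.$$
Let $S_n\triangleq\sum_{i=1}^nA^{n-i}Z_i$. For atomic noise and $s\ge0$, put
$$\Phi_k(s)\triangleq(1+s)\log\sum_x\mathbb P[S_k=x]^{\frac1{1+s}},\qquad\Phi(s)\triangleq\lim_{k\to\infty}\frac{\Phi_k(s)}k=\inf_k\frac{\Phi_k(s)}k.$$
The limit exists because $\Phi_k(s)$ is subadditive in $k$. If distinct noise strings of equal length always give distinct sums, then $\Phi=\Phi_1$.

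**Theorem 3 (moment stability).** *Let $d=1$ and $0<\beta<\alpha$. Suppose that $\nu$ is not purely atomic, or that it is purely atomic with $\sum_z\nu(z)^q<\infty$ for all $q>0$. Then*
$$R_\beta^\star=D_\beta(W)\log a. \tag{3}$$
*If $\nu$ is not purely atomic, this equals $\log a$. If $\nu$ has finite support with at least two points, then*
$$R^\star_\beta=\frac{\beta\log a}{\beta+\Delta_\beta},\qquad\Delta_\beta\triangleq\sup\Big\{s-\frac{\Phi(s)}{\log a}:\ s\ge0,\ \Phi(s)\le\beta\log a\Big\}. \tag{4}$$

The atomic case of Theorem 3 uses a known dimension formula, quoted below as Theorem 4. For algebraic $a$ it is published [15]. For transcendental $a$ we rely on the preprint [16]. Theorems 1 and 2 and the achievability of (4) use neither.

Formula (4) has two consequences that the classical theorem does not suggest.

*The threshold depends on the arithmetic of the gain.* As $s\downarrow0$, $\Phi(s)/s$ decreases to $h_G\triangleq\inf_kH(S_k)/k$. Hence $R_\beta^\star<\log a$ if and only if $h_G<\log a$. Take equiprobable $\pm1$ noise. If $a$ is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$, then $R^\star_\beta=\min\{1,\log a\}$. If $a\in(1,2)$ is a Pisot number, such as the golden ratio, then $h_G<\log a$ [17], so $R_\beta^\star<\log a$ for every $\beta$.

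*The number of bins depends on the moment.* Take $a=5/2$, with noise values $-1,0,1$ of probabilities $0.05,0.9,0.05$. Here $\Phi=\Phi_1$ by the rational root test. Evaluating (4) numerically gives $M_\beta^\star=2$ for $\beta\le0.86$ and $M^\star_\beta=3$ for $\beta\ge0.88$.

The threshold $\log|\det A|$ was established for bounded uncertainty in [2], [3] and for unbounded stochastic noise in [4], [5]. Kostina, Peres, Ranade and Sellke [1] proved that $\lfloor a\rfloor+1$ bins suffice for every $\beta<\alpha$. Their converses, like that of [4], assume that the initial state has a density. They observed that a Cantor-distributed initial state can be stabilized with fewer bins, and conjectured that the answer for singular laws depends on Hausdorff dimension. Theorem 5 answers their question for noiseless scalar systems. Theorem 3 shows that noise behaves differently: Cantor-distributed noise costs the full $\log a$.

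The rate-cost bounds of [6] are expressed through the entropy power of the noise, which vanishes for singular laws. The directed information bounds of [7] apply to general systems, but they concern variable-length codes and leave an additive logarithmic gap. If the gain is so large that the noise string can be read off the state, our problem is lossless coding with a delay penalty. That case is governed by Jelinek's buffer overflow exponent [9], and the underlying Cantor embedding appears in Sahai and Mitter [8]. The difficulty addressed here is that different noise strings can lead to equal or nearly equal states.

The static quantities in our theorems come from fractal geometry. For finite alphabets, $\mathsf I$ is the projection entropy of Feng and Hu [10], and in the scalar case it equals $\log a$ times the Hausdorff dimension of the law of $W$. The quantization dimension is determined by the $L^q$-spectrum [12]. Barral and Feng [13] computed that spectrum for systems satisfying the conclusion of Theorem 4, and the two regimes of (4), with the constraint active or inactive, correspond to the two branches of their formula. These results concern describing $W$ once, with all the noise known. We show that the same rates are attained causally, over a fixed-rate link, for all time.

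Section II presents two achievable schemes, and Section III proves the converses. Section IV completes the proof of Theorem 3 and treats random initial states and more general plants.

## II. Achievable schemes

### A. The idea

We have $X_{n+1}=S_n-\hat S_n$, where $\hat S_n\triangleq\sum_{i\le n}A^{n-i}U_i$. Any sequence $\hat S_n$ computable from the first $n$ symbols is realized by the controls $U_n=\hat S_n-A\hat S_{n-1}$. At time $n$ the quantizer knows $Z_1,\ldots,Z_{n-1}$. Stabilization is therefore the problem of tracking $S_n$.

Define
$$W_n\triangleq\sum_{i\ge1}A^{-i}Z_{n+i},\qquad W_n^*\triangleq\sum_{i\ge1}\|A^{-i}\|\,|Z_{n+i}|.$$
Both sequences are stationary and have finite $\alpha$-th moments, since $\|A^{-i}\|$ decays geometrically. Moreover,
$$A^nW=S_n+W_n, \tag{5}$$
where $W_n$ has the law of $W$ and is independent of $Z_1,\ldots,Z_n$.

A fixed delay $t$ does not affect moment stability, because the controller can use $A^t\hat S_{n-t}$. By grouping symbols, a link can carry with bounded delay any finite family of links of strictly smaller total rate. In particular, every link of rate above $R_\beta^\star$ suffices. Applying [1, Th. 1] to the scalar system sampled every $k$ steps, which needs $\lfloor a^k\rfloor+1$ bins, and letting $k\to\infty$ gives
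$$R^\star_\beta\le\log a. \tag{6}$$

Both of our schemes work in blocks of $k$ steps. Write
$$S_{jk}=A^kS_{(j-1)k}+\xi_j,$$
so that the block sums $\xi_j$ are i.i.d. copies of $S_k$. *Slot $j$* consists of the times $jk+1,\ldots,(j+1)k$, and it can carry $r\triangleq\lfloor kR\rfloor-1$ bits. At the start of slot $j$, the quantizer appends a binary word of length $\ell_j\ge1$ to a buffer. It then sends the oldest $r$ bits of the buffer, padding if there are fewer. Each word is drawn from a prefix code determined by the earlier words and any shared randomness, so the controller can parse the stream.

The words are designed so that the first $j$ of them determine a point $V_j$ with $|S_{jk}-V_j|\le\sqrt d$. Let $L_n$ be the number of words among the first $n$ that are not fully received by the end of slot $n$. For $(n+1)k\le t<(n+2)k$, the controller sets $\hat S_t=A^{t-jk}V_j$ with $j=n-L_n$. Then
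$$|X_{t+1}|\le\|A\|^{k(L_n+2)}\big(\sqrt d+W^*_{(n-L_n)k}\big). \tag{7}$$
It remains to control the lag $L_n$.

**Lemma 1.** *If $L_n\ge u\ge1$, there is an $m$ with $1\le m\le n-u+1$ such that the buffer is empty just before word $m$ is appended, and*
$$\sum_{j=m}^{n-u+1}\ell_j>r(n-m+1).$$

*Proof.* Take the largest $m\le n-u+1$ for which the buffer is empty just before word $m$ is appended. The buffer is nonempty after each of the slots $m,\ldots,n$. Each of these slots therefore carries $r$ bits, all from the words $m,\ldots,n-u+1$, and the last of those words is still unfinished. ∎

We also need the growth rate of the entropy of $S_n$. Below, $h$ is differential entropy and $\lfloor\cdot\rfloor$ acts coordinatewise. We use two standard facts, which are verified in the Appendix.

- **(E1)** A bound on $\mathbb E|V|^\alpha$ gives upper bounds on $h(V)$ and $H(\lfloor V\rfloor)$. A bound on $\mathbb E|V-V'|^\alpha$ bounds $|H(\lfloor V\rfloor)-H(\lfloor V'\rfloor)|$.
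- **(E2)** Let $G$ be a fixed nondegenerate Gaussian vector, or uniform on a unit cube. Then $h(V+G)=H(\lfloor V\rfloor)+O(1)$, uniformly over $V$ independent of $G$ with a finite $\alpha$-th moment.

**Lemma 2.** *Let $G$ be a nondegenerate Gaussian vector independent of the noise, and let $f_n\triangleq h(A^nW+G)$. Then*
$$f_n-f_{n-1}\to\mathsf I\le\log|\det A|,\qquad H(\lfloor S_n\rfloor)=n\mathsf I+o(n).$$

*Proof.* Since $A^nW=A^{n-1}Z_1+A^{n-1}W_1$, we have $h(A^nW+G\mid Z_1)=f_{n-1}$. Hence
$$f_n-f_{n-1}=I(Z_1;W+A^{-n}G).$$
The right side is at most $\mathsf I$ by data processing. Its lower limit is at least $\mathsf I$, because mutual information is lower semicontinuous under weak convergence. So it converges to $\mathsf I$.

By (E1), $f_n=n\log|\det A|+h(W+A^{-n}G)\le n\log|\det A|+O(1)$, which gives $\mathsf I\le\log|\det A|$. Finally, (5), (E1) and (E2) give $f_n=H(\lfloor S_n\rfloor)+O(1)$. ∎

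### B. A scheme for arbitrary noise

We use a dithered lattice quantizer [19], [20] once per block. Entropy coding its output gives the right average rate, but a bound on the average rate does not keep a buffer stable. We therefore attach a fictitious infinite past to the system. This makes the word lengths stationary, so that Loynes' argument [21] applies. The code is conditioned on the remote past, which keeps the stationary version from costing more than the one started at $X_1=0$.

*Proof of Theorem 1(a).*

**The quantizer.** Put $B=A^k$. Extend the noise to an i.i.d. sequence indexed by $\mathbb Z$. Let $\Theta_j$, $j\in\mathbb Z$, be i.i.d. uniform on $[0,1)^d$ and independent of the noise. Define
$$Y_j\triangleq B\Theta_{j-1}+\xi_j-\Theta_j,\qquad N_j\triangleq\lceil Y_j\rceil,\qquad T_j\triangleq N_j-Y_j.$$
Let $\mathcal F_m$ be generated by $(Z_i)_{i\le mk}$ and $(\Theta_j)_{j\le m}$.

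Given all the noise and $(\Theta_i)_{i<j}$, the vector $T_j$ is uniform on $[0,1)^d$. Hence
$$\omega\triangleq\big((Z_i)_{i\le0},(\Theta_j)_{j\le0},(T_j)_{j\ge1}\big)$$
is independent of the true noise $(Z_i)_{i\ge1}$. We take $\omega$ as the shared randomness.

The quantizer computes $N_j$ and $\Theta_j$ recursively, as the integer and fractional parts of $B\Theta_{j-1}+\xi_j+T_j$. Word $j$ will encode $N_j$. From it the controller obtains $Y_j=N_j-T_j$, and then $V_j\triangleq S_{jk}-\Theta_j$ through
$$V_0=-\Theta_0,\qquad V_j=BV_{j-1}+Y_j. \tag{8}$$

**The code.** For $m<j$, let
$$\mathcal G_{m,j}\triangleq\mathcal F_m\vee\sigma(Y_{m+1},\ldots,Y_{j-1},T_j).$$
Since $Y_m$ is $\mathcal F_m$-measurable, these $\sigma$-algebras decrease as $m\to-\infty$. Call their intersection $\mathcal G_j$. Let $p_j=\mathbb P[N_j=\cdot\mid\mathcal G_j]$, with versions obtained from one another by the time shift.

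For $j\ge1$ we have $\mathcal G_j\subset\mathcal G_{0,j}$, so $p_j$ is a function of $\omega$ and $N_1,\ldots,N_{j-1}$. Encode $N_j$ with the Shannon–Fano–Elias code for $p_j$. The lengths
$$\ell_j=\lceil-\log p_j(N_j)\rceil+1,\qquad j\in\mathbb Z,$$
are a stationary function of an i.i.d. sequence, and hence ergodic. Also $\mathbb E\ell_j\le\eta+2$, where $\eta\triangleq H(N_1\mid\mathcal G_1)$.

**The rate.** By (E1), $H(N_1)<\infty$. Reverse martingale convergence and stationarity then give $H(N_j\mid\mathcal G_{0,j})\to\eta$ as $j\to\infty$.

Let $f$ be the conditional density of $Y_j$ given $\mathcal F_0,Y_1,\ldots,Y_{j-1}$. Because $T_j$ is conditionally uniform, $\mathbb P[N_j=z\mid\mathcal G_{0,j}]=f(z-T_j)$. Therefore
$$H(N_j\mid\mathcal G_{0,j})=h(Y_j\mid\mathcal F_0,Y_1,\ldots,Y_{j-1}).$$
Sum over $j\le n$. The change of variables (8) preserves volume, and $(V_1,\ldots,V_n)$ is independent of $\mathcal F_0$. Thus
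$$\begin{aligned}\sum_{j=1}^nH(N_j\mid\mathcal G_{0,j})&=h(V_1,\ldots,V_n)\\&\le h(V_n)+\sum_{j=2}^nh(V_{j-1}\mid V_j)\\&\le h(V_n)+\sum_{j=2}^nh(B^{-1}Y_j).\end{aligned}$$
By (E2) and Lemma 2, $h(V_n)=nk\mathsf I+o(n)$. Next,
$$B^{-1}Y_j=\Theta_{j-1}+B^{-1}\xi_j-B^{-1}\Theta_j,\qquad|B^{-1}\xi_j|\le W^*_{(j-1)k}.$$
So (E1) gives $h(B^{-1}Y_j)\le C$, with $C$ independent of $k$. Consequently $\eta\le k\mathsf I+C$. Since $R>\mathsf I$, we can fix $k$ so large that $\mathbb E\ell_j<r$.

**Stability.** By Lemma 1,
$$L_n\le L_n^*\triangleq\sup\Big\{v\ge0:\sum_{j=n-v+1}^n\ell_j\ge rv\Big\}.$$
The ergodic theorem shows that $L_n^*$ is almost surely finite. The right side of (7) is therefore at most
$$\Gamma_n\triangleq\max_{0\le u\le L_n^*}\|A\|^{k(u+2)}\big(\sqrt d+W^*_{(n-u)k}\big),$$
and $\Gamma_n$ is a finite, stationary, ergodic sequence. This proves tightness.

By the ergodic theorem again, almost surely and for all integers $K$,
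$$\limsup_N\frac1N\sum_{t\le N}1\{|X_t|>K\}\le\mathbb P[\Gamma_1>K].$$
By Fubini's theorem we can fix a value of $\omega$ for which this holds for almost every noise sequence. The resulting strategy is deterministic, and the reverse Fatou lemma gives (2). ∎

### C. A scheme for moment stability

Now let $d=1$, and let $\nu$ have finite support with at least two points. Put $\lambda\triangleq\log a$ and $C_0\triangleq\max\{|z|:\nu(z)>0\}/(a-1)$, so that $W_n^*\le C_0$ and $|\xi_j|\le C_0a^k$.

Moments are determined by rare stretches of atypical noise. Describing each $\xi_j$ exactly can cost more than $k\lambda$ bits per block during such a stretch. Describing $S_{jk}$ to unit precision caps the cost near $k\lambda$, but it leaves an error that the plant goes on amplifying.

Our scheme keeps a finite list of candidates for $S_{jk}$. At the price of one extra bit, a single word reduces both the diameter of the list and its cardinality. Bits spent on locating the state therefore also count toward identifying it exactly.

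Order the values of $S_k$ by decreasing probability, and let $\mathrm{rk}(x)$ be the position of $x$ in this order. Put
$$\iota_j\triangleq\lceil\log\mathrm{rk}(\xi_j)\rceil,\qquad\mathcal T_\iota\triangleq\{x:\mathrm{rk}(x)\le2^\iota\},\qquad b\triangleq\lceil\log((1+2C_0)a^k)\rceil.$$
The first $j$ words will determine an integer $\gamma_j\ge0$ and a list $\mathcal L_j$ with
$$S_{jk}\in\mathcal L_j,\qquad\operatorname{diam}\mathcal L_j\le1,\qquad|\mathcal L_j|\le2^{\gamma_j}.$$
Start from $\mathcal L_0=\{0\}$ and $\gamma_0=0$, and take $V_j=\min\mathcal L_j$. Word $j$ is formed as follows.

1. Write $\iota_j$ in a header of fixed length $O(\log k)$. The set $\mathcal L'\triangleq a^k\mathcal L_{j-1}+\mathcal T_{\iota_j}$ contains $S_{jk}$. It has diameter at most $2^b$ and at most $2^{\gamma_{j-1}+\iota_j}$ points.

2. Set
$$b_j\triangleq\min\{\gamma_{j-1}+\iota_j,\,b\},\qquad\gamma_j\triangleq\gamma_{j-1}+\iota_j-b_j. \tag{9}$$

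3. If $\gamma_j=0$, partition $\mathcal L'$ into singletons. Otherwise $b_j=b$. In that case, cut the ordered set $\mathcal L'$ into at most $2^b$ runs of diameter at most one. Separately, cut it into at most $2^b$ runs of at most $2^{\gamma_j}$ points. Make both sets of cuts, which leaves fewer than $2^{b+1}$ runs.

4. Let $\mathcal L_j$ be the part containing $S_{jk}$, and write its index in $b_j+1$ bits.

Thus $\ell_j=b_j+c$, where $c\ge1$ does not depend on $j$ and $c=O(\log k)$.

### D. Analysis

**Proposition 1.** *For scalar noise with finite support of at least two points, $R^\star_\beta\le\beta\lambda/(\beta+\Delta_\beta)$.*

*Proof.* Fix $s\ge0$ with $\Phi(s)\le\beta\lambda$, and let $\rho\triangleq\beta+s-\Phi(s)/\lambda$. Then $\rho>0$, $\rho\ge s$, and
$$\Phi(s)+(\rho-s)\lambda=\beta\lambda. \tag{10}$$
It suffices to show that every $R>\beta\lambda/\rho$ is achievable. By (6) we may assume $R\le\lambda$, so that $r<b$.

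If $p$ is the law of $S_k$, then $\mathrm{rk}(x)\le\sum_y(p(y)/p(x))^{1/(1+s)}$. This gives Arıkan's guessing bound [22]:
$$\mathbb E\,\mathrm{rk}(\xi_j)^s\le2^{\Phi_k(s)}. \tag{11}$$
Hence $\mathbb E\,2^{s\iota_j}\le2^{\Phi_k(s)+s}$.

Suppose that $L_n\ge u\ge1$, and take $m$ from Lemma 1. We claim that $\gamma_{m-1}=0$. Otherwise $m>1$ and $\ell_{m-1}>b>r$, so word $m-1$ could not have left the buffer during slot $m-1$.

Let $v=n-u-m+2$ be the number of indices $j$ in $[m,n-u+1]$; the sums below run over these indices. Since $\gamma_{m-1}=0$, (9) gives $\sum b_j\le\min\{\sum\iota_j,\,bv\}$. By Lemma 1,
$$\min\Big\{\sum\iota_j,\ bv\Big\}>(r-c)v+r(u-1).$$
Weighting the two terms of the minimum by $s$ and $\rho-s$ yields
$$s\sum\iota_j+(\rho-s)bv>\rho(r-c)v+\rho r(u-1).$$
The $\iota_j$ are i.i.d. By Markov's inequality, for fixed $v$ this event has probability at most $2^{v\theta_k-\rho r(u-1)}$, where
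$$\theta_k\triangleq\Phi_k(s)+s+(\rho-s)b-\rho(r-c).$$
By (10), $\theta_k=k(\beta\lambda-\rho R)+o(k)$. Choose $k$ so large that $\theta_k\le-1$ and $\rho r>\beta k\lambda$. Summing over $v\ge1$ gives
$$\mathbb P[L_n\ge u]\le2^{-\rho r(u-1)}. \tag{12}$$
Therefore $\sup_n\mathbb E\,a^{\beta kL_n}<\infty$. Since $W^*_n\le C_0$, (7) gives $\beta$-moment stability. ∎

## III. Converse

### A. Arbitrary noise

Over a link of rate $R$, the estimate $\hat S_n$ takes at most $2^{nR+1}$ values once any shared randomness is fixed. Theorem 1(b) therefore follows from the next proposition, which does not use causality.

**Proposition 2.** *Let $R<\mathsf I$, and let $\mathcal Q_n\subset\mathbb R^d$ satisfy $|\mathcal Q_n|\le2^{nR+1}$. Then $\mathrm{dist}(S_n,\mathcal Q_n)\to\infty$ almost surely.*

*Proof.* Fix $k$. Let $p$ be the law of $\lfloor\xi_1\rfloor$, and let $\kappa(x)\triangleq(1+|x|)^{-d-1}$. For every $y\in\mathbb R^d$,
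$$\mathbb E\,\frac{\kappa(\xi_1-y)}{p(\lfloor\xi_1\rfloor)}\le\sum_{z\in\mathbb Z^d}\ \sup_{\lfloor x\rfloor=z}\kappa(x-y)\le C_d,$$
where $C_d$ depends only on $d$. For $x\in\mathbb R^d$, put
$$\Pi_m(x)\triangleq\prod_{j=1}^m\frac{\kappa(S_{jk}-A^{jk}x)}{p(\lfloor\xi_j\rfloor)}.$$
Conditioning successively on the earlier blocks gives $\mathbb E\,\Pi_m(x)\le C_d^m$.

Let $\mathcal C_m\triangleq\bigcup_{mk\le n<(m+1)k}A^{-n}\mathcal Q_n$, so that $\log|\mathcal C_m|\le mkR+O_k(1)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely,
$$\max_{x\in\mathcal C_m}\Pi_m(x)\le|\mathcal C_m|(2C_d)^m\qquad\text{for all large }m. \tag{13}$$

Suppose that $|S_n-A^nx|\le K$, where $mk\le n<(m+1)k$ and $x\in A^{-n}\mathcal Q_n$. Multiplying by $A^{jk-n}$ gives
$$|S_{jk}-A^{jk}x|\le W^*_{jk}+K\|A^{jk-n}\|,\qquad 1\le j\le m.$$
The last terms have a bounded sum over $j$. Hence
$$\log\Pi_m(x)\ge\sum_{j=1}^m\Big[-\log p(\lfloor\xi_j\rfloor)-(d+1)\log(1+W^*_{jk})\Big]-O_K(1).$$
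If, for some $K$, this occurs for infinitely many $n$ with positive probability, then (13) and the ergodic theorem imply
$$H(\lfloor S_k\rfloor)\le kR+\log(2C_d)+(d+1)\,\mathbb E\log(1+W_0^*).$$
For large $k$ this contradicts Lemma 2. ∎

### B. Noise with a continuous part

Finiteness of $\mathsf I$ forces the law of $W$ to be nearly invariant under some small translation. Self-similarity then spreads this invariance to all finer scales. The second step is related to the saturation arguments of [14], [23].

*Proof of Theorem 2.* Let $G$ be a centered Gaussian vector, independent of the noise, with covariance $\Sigma=\sum_{i\ge1}A^{-i}(A^{-i})^{\mathsf T}$. Then $AG$ has the law of $G+G'$, where $G'$ is an independent standard Gaussian vector. Let $g_n$ be the density of $A^nW+G$, and define the seminorms
$$q_n(v)\triangleq\|\partial_vg_n\|_1,\qquad v\in\mathbb R^d.$$
Since $g_{n+1}$ is the convolution of $g_n$ with the law of $A^nZ_1$, the $q_n$ decrease to a seminorm $q$. Also,
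$$A(A^{n-1}W+G)\ \overset{d}{=}\ (A^nW+G)+G', \tag{14}$$
which gives $q_{n-1}(A^{-1}v)\le q_n(v)$. So $\mathcal V\triangleq\{v:q(v)=0\}$ is an $A$-invariant subspace.

We show that $\mathcal V=\mathbb R^d$. Suppose not. Then there is $c>0$ such that $q(w)\ge c|w|$ for all $w\perp\mathcal V$.

Let $\mu_z$ denote the law of $z+W$. It is the conditional law of $AW=Z_1+W_1$ given $Z_1=z$. Since $I(Z_1;AW)<\infty$, the measure $\mu_z$ has a density with respect to the law of $AW$ for all $z$ in a set of full $\nu$-measure. These densities lie in a separable $L^1$ space. Given $\delta\in(0,1)$, we can therefore split that set into countably many parts, in each of which
$$|z-z'|<\delta,\qquad\|\mu_z-\mu_{z'}\|_1<\delta^2.$$
If every part lay in a single coset of $\mathcal V$, then $\nu$ would be purely atomic modulo $\mathcal V$. Hence there is $t=z-z'\notin\mathcal V$ with $|t|<\delta$ and $\|\mu_t-\mu_0\|_1<\delta^2$.

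By (5), $W$ is the sum of $A^{-i}W_i$ and an independent vector. Convolution does not increase the $L^1$ distance, so
$$\|\mu_{A^{-i}t}-\mu_0\|_1<\delta^2\qquad\text{for all }i\ge0. \tag{15}$$
The map $A$ is expanding on $\mathbb R^d/\mathcal V$. Let $m\ge1$ be the first integer with $\mathrm{dist}(A^mt,\mathcal V)\ge\delta$. Write $A^mt=v+w$ with $v\in\mathcal V$ and $w\perp\mathcal V$. Then $\delta\le|w|\le\|A\|\delta$.

For $n\ge m$, (15) with $i=n-m$ shows that translation by $A^mt$ changes $g_n$ by less than $\delta^2$ in $L^1$. Translation by $v$ changes it by at most $q_n(v)$, which tends to zero. Because $g_n$ is a convolution with a fixed Gaussian density, Taylor's formula gives
$$\|g_n(\cdot+w)-g_n-\partial_wg_n\|_1\le C|w|^2,$$
uniformly in $n$. Letting $n\to\infty$, we obtain
$$c\delta\le q(w)\le(1+C\|A\|^2)\delta^2.$$
This is false for small $\delta$. Hence $q\equiv0$.

Consider the score of $Y=A^nW+G$, namely $\nabla\ln g_n(Y)=-\Sigma^{-1}\mathbb E[G\mid Y]$. Its third absolute moment is bounded in $n$, and its first absolute moment tends to zero because $q\equiv0$. By the Cauchy–Schwarz inequality, the Fisher information $J_n\triangleq\mathbb E|\nabla\ln g_n(Y)|^2$ tends to zero.

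Fisher information does not increase under convolution. So (14) and de Bruijn's identity give
$$f_{n-1}+\log|\det A|=h(Y+G')\le f_n+\tfrac12J_n\log e.$$
Lemma 2 now yields $\mathsf I=\log|\det A|$. ∎

### C. Moment stability

Let $d=1$ and $\beta<\alpha$. For every noise law,
$$\mathsf I\le D_\beta(W)\,\lambda\le R^\star_\beta. \tag{16}$$
For the second inequality, (5) gives $a^nW-\hat S_n=X_{n+1}+W_n$. A stabilizing strategy of rate $R$ thus quantizes $W$ with at most $2^{nR+1}$ points and error $O(a^{-n})$.

For the first inequality, take $D>D_\beta(W)$. By (5), there are sets $\mathcal Q_n$ of at most $\lceil a^{nD}\rceil$ points for which $\mathbb E\,\mathrm{dist}(S_n,\mathcal Q_n)^\beta$ is bounded. Fatou's lemma and Proposition 2 force $D\lambda\ge\mathsf I$.

For finite alphabets, we bound $D_\beta(W)$ from below by a change of measure. We use the following known result.

**Theorem 4 (dimension formula [10], [15], [16]).** *Let $\Lambda>1$, and let $Y_j$ be i.i.d. with law $\pi$ on a finite set $\mathcal Y\subset\mathbb R$. Suppose that for every $m$, the map $(y_0,\ldots,y_m)\mapsto\sum_j\Lambda^jy_j$ is injective on $\mathcal Y^{m+1}$. Then the law $\mu$ of $\sum_{j\ge1}\Lambda^{-j}Y_j$ satisfies*
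$$\lim_{\epsilon\downarrow0}\frac{\log\mu([x-\epsilon,x+\epsilon])}{\log\epsilon}=\min\Big\{1,\frac{H(\pi)}{\log\Lambda}\Big\}\qquad\text{for }\mu\text{-a.e. }x.$$

That the limit exists and is constant is [10, Th. 2.8]. Its value, following the work of Hochman [14], is given by [15, Th. 2] for algebraic $\Lambda$ and by the main theorem of [16] for all $\Lambda$.

Our block sums need not satisfy the injectivity hypothesis. Short gaps between the blocks restore it.

**Lemma 3.** *Let $\nu$ have finite support. There are integers $\tau=\tau(k)=O(\log k)$ with the following property. If each of $\delta_0,\ldots,\delta_J$ is a difference of two values of $S_k$, and $\sum_ja^{j(k+\tau)}\delta_j=0$, then every $\delta_j$ is zero.*

*Proof.* See the Appendix. ∎

**Proposition 3.** *For scalar noise with finite support of at least two points, $D_\beta(W)\ge\beta/(\beta+\Delta_\beta)$.*

*Proof.*

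**The tilted law.** Fix $k$, and let $p$ be the law of $S_k$. For $s\ge0$, let $\pi_s(x)$ be proportional to $p(x)^{1/(1+s)}$. Writing $\mathsf{KL}$ for relative entropy, direct calculation gives
$$\Phi_k'(s)=H(\pi_s),\qquad\mathsf{KL}(\pi_s\|p)=sH(\pi_s)-\Phi_k(s).$$
The function $\Phi_k$ increases from $0$ to $\infty$, so $\{s:\Phi_k(s)\le k\beta\lambda\}$ is an interval $[0,s_k]$. Let $s$ maximize $s-\Phi_k(s)/(k\lambda)$ on this interval, and call the maximum $\Delta^{(k)}$. Since $\Phi\le\Phi_k/k$, we have $\Delta^{(k)}\le\Delta_\beta$.

Put $H=H(\pi_s)$ and $K=\mathsf{KL}(\pi_s\|p)$. We claim that
$$\frac{\min\{H,k\lambda\}}{k\lambda+K/\beta}=\frac\beta{\beta+\Delta^{(k)}}. \tag{17}$$
The objective has derivative $1-H/(k\lambda)$ at $s$, so there are three cases.

- If $H>k\lambda$, then $s=0$ and $K=\Delta^{(k)}=0$.
- If $H=k\lambda$, then $K=k\lambda\Delta^{(k)}$.
- If $H<k\lambda$, then $s=s_k$, so $K=sH-k\beta\lambda$ and $\Delta^{(k)}=s-\beta$.

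In each case (17) follows.

Fix an atom $z_0$ of $\nu$, and let $k'=k+\tau$. Under a new law $\mathbb P'$, let the noise consist of independent blocks of length $k'$. In each block, the first $k$ symbols are atoms of $\nu$ whose sum $S_k$ has law $\pi_s$, and the last $\tau$ symbols equal $z_0$. The law of one block sum under $\mathbb P'$ has relative entropy at most
$$K'\triangleq K+\tau\log(1/\nu(z_0))$$
with respect to its law under $\mathbb P$. By Lemma 3, Theorem 4 applies with $\Lambda=a^{k'}$. Thus under $\mathbb P'$, the law of $W$ has local dimension $H'/(k'\lambda)$ almost everywhere, where $H'\triangleq\min\{H,k'\lambda\}$.

**The change of measure.** Fix $\epsilon\in(0,H')$. Let $n=mk'$ and $N=\lfloor2^{m(H'-\epsilon)}\rfloor$, and let $\mathcal Q$ be any set of at most $N$ points. All limits below are taken as $m\to\infty$ and are uniform in $\mathcal Q$.

Call $x$ *light* if $\mathbb P'[|W-x|\le6C_0a^{-n}]\le2^{-m(H'-\epsilon/2)}$. By the value of the local dimension, $W$ is light with $\mathbb P'$-probability tending to one. An interval of radius $3C_0a^{-n}$ that contains a light point has probability at most $2^{-m(H'-\epsilon/2)}$. Hence
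$$\mathbb P'[\mathrm{dist}(W,\mathcal Q)\le3C_0a^{-n}]\le o(1)+2^{-m\epsilon/2}\to0.$$
Under both laws, $|W-a^{-n}S_n|\le C_0a^{-n}$. So the event
$$\mathcal E\triangleq\{\mathrm{dist}(a^{-n}S_n,\mathcal Q)>2C_0a^{-n}\}$$
satisfies $\mathbb P'[\mathcal E]\to1$. This event depends only on the first $m$ block sums. By data processing,
$$mK'\ge\mathbb P'[\mathcal E]\log\frac1{\mathbb P[\mathcal E]}-1,$$
and therefore $\mathbb P[\mathcal E]\ge2^{-m(K'+o(1))}$.

On $\mathcal E$ we have $\mathrm{dist}(W,\mathcal Q)>C_0a^{-n}$. It follows that
$$e_N(W)\ge2^{-m(k'\lambda+K'/\beta+o(1))}.$$
Letting $\epsilon\downarrow0$ and using (17), we obtain
$$D_\beta(W)\ge\frac{H'}{k'\lambda+K'/\beta}\ge\frac{\min\{H,k\lambda\}}{k\lambda+K/\beta+O(\tau)}\ge\frac\beta{\beta+\Delta_\beta}\Big(1-O\Big(\frac{\log k}k\Big)\Big).$$
Now let $k\to\infty$. ∎

Propositions 1 and 3, together with (16), prove (3) and (4) for finite alphabets. For a point mass, both sides of (3) vanish. If $\nu$ is not purely atomic, Theorem 2 gives $\mathsf I=\lambda$. Then (6) and (16) give $D_\beta(W)=1$ and $R_\beta^\star=\lambda$.

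## IV. Generalizations

### A. Infinite noise alphabets

We prove the remaining case of Theorem 3. Let $\nu$ be purely atomic, with $\sum_z\nu(z)^q<\infty$ for all $q>0$. Poisson and geometric noise are examples.

For a finite set $F$, split the noise as
$$Z_n'=Z_n1\{Z_n\in F\},\qquad Z_n''=Z_n-Z_n'.$$
Mark the quantities associated with these two noise sequences by the same primes. The quantizer knows both sequences, and the system is linear. It can therefore track both sums over a shared link, which gives
$$R_\beta^\star\le R_\beta^{\star\prime}+R_\beta^{\star\prime\prime}.$$
Taking differences of codebooks gives $D_\beta(W')\le D_\beta(W)+D_\beta(W'')$. Neither step needs independence between $Z'$ and $Z''$. The finite-alphabet case applied to $Z'$, and (16) applied to $Z''$, now yield
$$R^\star_\beta\le D_\beta(W)\lambda+2R_\beta^{\star\prime\prime}.$$
In view of (16), it remains to show that $R_\beta^{\star\prime\prime}$ can be made arbitrarily small.

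Given $R>0$, choose $\rho$ with $\rho R(1-\beta/\alpha)>\beta\lambda$. Since
$$\Phi_1''(s)\le(1+s)\log\Big(1+\sum_{z\notin F}\nu(z)^{1/(1+s)}\Big),$$
we can choose $F$ so that $\Phi''_1(2\rho)<\rho R$.

Let word $j$ describe the rank of $\xi_j''$ exactly, using Elias' prefix code of length at most $2\log\mathrm{rk}(\xi''_j)+1$. The bound (11) holds for countable laws as well. For large $k$ it gives
$$\mathbb E\,2^{\rho\ell_j}\le2^{\rho+k\Phi_1''(2\rho)}\le2^{\rho r-1}.$$
The lengths are i.i.d., so Lemma 1 and Markov's inequality again give (12). By (7) and Hölder's inequality,
$$\mathbb E|X''_{t+1}|^\beta\le\big(\mathbb E(1+W_0^*)^\alpha\big)^{\beta/\alpha}\sum_{u\ge0}a^{\beta k(u+2)}\,\mathbb P[L_n\ge u]^{1-\beta/\alpha}.$$
For large $k$ we have $\rho r(1-\beta/\alpha)>\beta k\lambda$, so the series is bounded uniformly in $n$. Thus $R_\beta^{\star\prime\prime}\le R$, which completes the proof of Theorem 3. ∎

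### B. Random initial state

The singular example in [1] has no noise and a random initial state. In that setting the quantizer knows everything from the start, and every law can be handled.

**Theorem 5.** *Let $d=1$, $a>1$ and $Z_n\equiv0$. Let $X_1$ have any law with $\mathbb E|X_1|^\beta<\infty$. Then $R^\star_\beta=D_\beta(X_1)\log a$.*

*Proof.* Here $X_{n+1}=a^nX_1-\hat S_n$, so the converse follows as in (16).

For achievability, take $D>D_\beta(X_1)$ and $R>D\lambda$. For each $n$, choose a codebook of at most $\lceil a^{nD}\rceil$ points that quantizes $X_1$ with error $O(a^{-n})$. Its nearest-point cells are intervals, which we take to be closed on the left.

For each $n\ge n_0$, place mass $2^{1-nR}$ at every boundary point between the cells of the $n$-th codebook. The total mass is less than one if $n_0$ is large. Let $F(x)$ be the mass of $(-\infty,x]$. The quantizer sends the digits of $F(X_1)$ in the mixed radix $M_1,M_2,\ldots$.

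If $x$ and $x'$ lie in different cells of the $n$-th codebook, with $n\ge n_0$, then
$$|F(x)-F(x')|\ge2^{1-nR}\ge(M_1\cdots M_n)^{-1}.$$
So the first $n$ digits identify the cell of $X_1$. The controller takes $\hat S_n$ to be $a^n$ times the codeword of that cell. ∎

The Hausdorff dimension of the law of $X_1$ does not determine this rate. For example, put weights $(p,1-p)$, with $0<p<\frac12$, on the middle-thirds Cantor set. The resulting law has Hausdorff dimension $H(p)/\log3$. By (3) and (4), its quantization dimension is a Rényi entropy of order less than one divided by $\log 3$, which is strictly larger. On the other hand, the uniform law on a thinner Cantor set of dimension $H(p)/\log 3$ has both dimensions equal to $H(p)/\log 3$.

### C. Stable modes and low-dimensional controls

Theorem 1 extends to the system $X_{n+1}=AX_n+Z_n-\mathsf Bu_n$, where $(A,\mathsf B)$ is controllable and $A$ has no eigenvalue on the unit circle. The threshold is $\mathsf I$ computed from the unstable components of $A$ and $Z_1$.

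The converse is Proposition 2 applied to the unstable component. If $\mathsf B$ is the identity, achievability follows by leaving the stable component uncontrolled, since its $\alpha$-th moment stays bounded.

For general $\mathsf B$ we use the reduction of [1]. Choose matrices $F_i$ with $\sum_{i=0}^{d-1}A^{d-1-i}\mathsf BF_i=A^{d-1}$. Given the controls $U_n$ for the fully actuated system, apply $u_n=\sum_{i=0}^{d-1}F_iU_{n-i}$. The two states then differ by a fixed linear function of the last $d-1$ controls. Each of these equals $AX_m+Z_m-X_{m+1}$ in the fully actuated system, so tightness and (2) are both preserved.

## V. Conclusion

For an expanding linear system with a known initial state and i.i.d. noise with some finite moment, the threshold for boundedness in probability on average is $I(Z_1;W)$. It can fall below $\log|\det A|$ only if the noise is purely atomic modulo some proper invariant subspace. For scalar systems under the hypotheses of Theorem 3, the threshold for $\beta$-moment stability is $D_\beta(W)\log a$. In both cases, causal operation over a fixed-rate link needs no more rate than describing $W$ with all the noise known in advance.

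Several questions remain open. We have not determined what happens exactly at the thresholds. Theorem 3 does not cover atomic laws with $\sum_z\nu(z)^q=\infty$ for some $q>0$, for which we have only the bounds (6) and (16). We also do not know the moment thresholds of vector systems with atomic noise, or the threshold when a singular initial state and atomic noise are present together.

## Appendix

### A. Proof of (E1) and (E2)

The upper bounds on $h(V)$ and $H(\lfloor V\rfloor)$ follow from the nonnegativity of relative entropy with respect to the law proportional to $e^{-|x|^\alpha}$, on $\mathbb R^d$ or on $\mathbb Z^d$. The second part of (E1) then follows from
$$|H(\lfloor V\rfloor)-H(\lfloor V'\rfloor)|\le H(\lfloor V\rfloor-\lfloor V'\rfloor).$$
For (E2), we have
$$h(V+G)\le H(\lfloor V\rfloor)+h(V-\lfloor V\rfloor+G)$$
and
$$h(V+G)-h(G)=I(V;V+G)\ge H(\lfloor V\rfloor)-H(\lfloor V+G\rfloor-\lfloor V\rfloor).$$
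The last entropy in each line is bounded above by (E1). ∎

### B. Proof of Lemma 3

The argument is a variant of Garsia's separation lemma [18]; see also [13, Prop. 5.1].

The atoms of $\nu$ span a finite-dimensional vector space over $\mathbb Q(a)$. Take coordinates in a basis, clear denominators, and treat each coordinate separately. We may then assume that
$$\delta_j=\sum_{i=0}^{k-1}y_{ij}a^i,$$
where the $y_{ij}$ lie in a fixed finite subset of $\mathbb Z[a]$. Below, $C$ denotes constants that depend only on $a$ and this subset.

If $a$ is transcendental, each $\delta_j$ is a polynomial in $a$ of degree less than $k+C$. For $\tau\ge C$, the terms $a^{j(k+\tau)}\delta_j$ involve disjoint sets of powers of $a$, so each of them vanishes.

Suppose that $a$ is algebraic and that not all $\delta_j$ vanish. We may assume $\delta_J\ne0$. Then
$$\delta_J=-\sum_{i=1}^Ja^{-i(k+\tau)}\delta_{J-i}. \tag{18}$$
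Consider the places $v$ of $\mathbb Q(a)$, with absolute values extending the usual ones on $\mathbb Q$.

- If $|a|_v\le1$ and $v$ is non-archimedean, then $|\delta_J|_v\le1$.
- If $|a|_v\le1$ and $v$ is archimedean, then $|\delta_J|_v\le Ck$.
- At each of the finitely many places with $|a|_v>1$, we have $|\delta_j|_v\le C|a|_v^k$ for all $j$. Then (18) gives $|\delta_J|_v\le C|a|_v^{-\tau}$.

The given real embedding is a place of the third kind. The product formula therefore gives
$$1\le Ck^{\deg a}a^{-\tau}.$$
This is impossible once $\tau$ exceeds a suitable multiple of $\log(2k)$. ∎

## References

[1] V. Kostina, Y. Peres, G. Ranade, and M. Sellke, "Exact minimum number of bits to stabilize a linear system," *IEEE Trans. Autom. Control*, vol. 67, 2022; arXiv:1807.07686.

[2] W. S. Wong and R. W. Brockett, "Systems with finite communication bandwidth constraints II: Stabilization with limited information feedback," *IEEE Trans. Autom. Control*, vol. 44, 1999.

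[3] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[5] S. Yüksel, "Stochastic stabilization of noisy linear systems with fixed-rate limited feedback," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[6] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[8] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[9] F. Jelinek, "Buffer overflow in variable length coding of fixed rate sources," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

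[10] D.-J. Feng and H. Hu, "Dimension theory of iterated function systems," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[11] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[12] M. Kesseböhmer, A. Niemann, and S. Zhu, "Quantization dimensions of compactly supported probability measures via Rényi dimensions," *Trans. Amer. Math. Soc.*, vol. 376, 2023.

[13] J. Barral and D.-J. Feng, "On multifractal formalism for self-similar measures with overlaps," *Math. Z.*, vol. 298, 2021; arXiv:2002.02319.

[14] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[15] A. Rapaport, "Proof of the exact overlaps conjecture for systems with algebraic contractions," *Ann. Sci. Éc. Norm. Supér.*, vol. 55, 2022; arXiv:2001.01332.

[16] OpenAI, "The entropy-rate dimension formula for self-similar measures on the line," preprint, Sept. 24, 2026, github.com/openai/math.

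[17] A. M. Garsia, "Entropy and singularity of infinite convolutions," *Pacific J. Math.*, vol. 13, 1963.

[18] A. M. Garsia, "Arithmetic properties of Bernoulli convolutions," *Trans. Amer. Math. Soc.*, vol. 102, 1962.

[19] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[20] E. I. Silva, M. S. Derpich, and J. Østergaard, "A framework for control system design subject to average data-rate constraints," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[21] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[22] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[23] E. Breuillard and P. P. Varjú, "On the dimension of Bernoulli convolutions," *Ann. Probab.*, vol. 47, 2019.
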